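# A One-Pass Lasso for Misspecified Binary Classification without a Sparsity Restriction on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the best linear classifier for the quadratic loss in a misspecified model with $p$ predictors, of which $s$ are relevant. Furmańczyk and Rejchel bounded the $l_q$-errors of the Lasso through the cone invertibility factor, provided that the sample size $n$ is at least of order $s^2\log p$. We construct a variant of the Lasso that reads each observation once and satisfies the optimality conditions of the *population* Lasso up to an error of order $\sqrt{\log(p)/n}$. Consequently, it obeys the same bounds with no condition linking $n$ to $s$. This holds for bounded predictors, subgaussian vectors and heavy-tailed vectors with bounded kurtosis. If only individual predictors are subgaussian, a factor $\sqrt{\log(n/\log p)}$ appears, and we prove that it is unavoidable. Under the exact assumptions of Furmańczyk and Rejchel this factor disappears once $n$ is nearly linear in $s\log p$. We also give consequences for variable selection and prediction.

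**Keywords:** cone invertibility factor; minimax rate; model misspecification; penalized estimation; variable selection

## 1. Introduction

A simple way to classify objects described by many predictors is to regress their labels on the predictors using the Lasso [1]. The linear model is then almost always wrong, yet the method often finds the important variables. In this paper we ask how many observations are needed for this approach to succeed.

Let $X\in\mathbb R^p$ be the vector of predictors, $Y\in\{-1,1\}$ the label and $\tilde X=(1,X^\top)^\top$. The target of estimation is

$$b_*=\arg\min_{b\in\mathbb R^{p+1}}Q(b),\qquad Q(b)=E(1-Yb^\top\tilde X)^2=E(Y-b^\top\tilde X)^2, \tag{1}$$

and $T=\{1\le j\le p:(b_*)_j\ne0\}$ is the set of relevant predictors. Given independent copies $(X^1,Y^1),\dots,(X^n,Y^n)$ of $(X,Y)$, the Lasso $\hat b^{\rm L}$ minimizes

$$\frac1n\sum_{t=1}^n(Y^t-b^\top\tilde X^t)^2+\lambda N(b),\qquad N(b)=\sum_{j=1}^p|b_j|. \tag{2}$$

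The main result of Furmańczyk and Rejchel ([2], Theorem 3) concerns subgaussian predictors (Assumption 2 below) and the cone invertibility factor $F_q(\xi)$, defined in (6). It says that there are universal constants $K_1,K_2,K_3$ such that the conditions

$$n\ge\frac{K_1|T|^2\sigma^4(1+\xi)^2\log(p/a)}{F_q^2(\xi)}, \tag{3}$$

$$\lambda\ge K_2\,\frac{\xi+1}{\xi-1}\,\sigma^2\sqrt{\frac{\log(p/a)}n} \tag{4}$$

imply, with probability at least $1-K_3a$,

$$|\hat b^{\rm L}-b_*|_q\le\frac{2\xi|T|^{1/q}\lambda}{(\xi+1)F_q(\xi)}. \tag{5}$$

Variable selection relies on the case $q=\infty$. Then the factor $|T|$ disappears from (5), but (3) still requires $|T|$ to be at most of order $\sqrt{n/\log p}$. Our goal is to remove this restriction. To do so we replace the minimizer of (2) by a recursive estimator with the same loss, penalty and target. We make no claim that (3) can be dropped for $\hat b^{\rm L}$ itself.

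Quadratic conditions such as (3) are usual in $l_\infty$-bounds [3,4], and they have been relaxed in special models. In well-specified linear regression with Gaussian predictors, a sample size nearly linear in $|T|$ suffices for coordinatewise bounds [5,6]. Neykov et al. [7] recover the support in single-index models from order $|T|\log p$ observations, assuming Gaussian predictors and the irrepresentable condition. Chen et al. [8] obtain $l_\infty$-bounds at this sample size when the design has i.i.d. subgaussian entries and is independent of the noise. They also show that order $|T|^2$ is necessary if the signal and noise may be chosen after seeing the design. Bradic et al. [9] allow dense coefficients in inference on one coordinate, in a Gaussian linear model where the corresponding row of the precision matrix is known or sparse. Recursive methods for sparse regression [10–12] have guarantees that deteriorate with $|T|$. To our knowledge, a bound of the form (5) that is valid for every $|T|$ with an unknown covariance matrix is new, even for Gaussian predictors.

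Several ingredients of our construction are known. We use exponentiated gradient weights [13], an accumulated penalty as in dual averaging [14], averaging of iterates [15] and Catoni's soft truncation [16]. The idea of making the average gradient small with a constant step, rather than the regret, is the gradient equilibrium of Angelopoulos et al. [17]. It is related to online multiaccuracy ([18], Appendix B), which makes residuals nearly uncorrelated with $p$ bounded features, but does not produce a penalized linear fit. The main new step is the treatment of the penalty. Its subgradient is taken at the running sum of the iterates, so the sign conditions of the Lasso hold for the averaged estimator itself.

Section 2 collects notation and assumptions. Section 3 introduces the estimator and its basic property. Section 4 contains the upper and lower bounds on the estimation error, and Section 5 applies them to variable selection and prediction. All proofs are given in Appendix A.

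## 2. Assumptions and Notation

Throughout, $p\ge2$, observations are i.i.d., $EX=0$, and $H=E[XX^\top]$ is positive definite with $H_{jj}=1$. We use the following notation:

- vectors in $\mathbb R^{p+1}$ are indexed by $0,\dots,p$, and $\tilde T=T\cup\{0\}$, $T^c=\{1,\dots,p\}\setminus T$;
- $|b|_q$ is the $l_q$-norm, including the intercept, and $b_A$ is the restriction of $b$ to $A$;
- $\tilde H=E[\tilde X\tilde X^\top]$ and $\|b\|_H^2=b^\top\tilde Hb$, so that $Q(b)=Q(b_*)+\|b-b_*\|_H^2$ and $\nabla Q(b)=2\tilde H(b-b_*)$;
- $\|Z\|_2=(EZ^2)^{1/2}$ for a random variable $Z$;
- $Q_\lambda=Q+\lambda N$, and $\partial N(b)$ is the set of $z$ with $z_0=0$ and $|z_j|\le1$, $z_jb_j=|b_j|$ for $j\ge1$;
- for $a\in(0,1)$ and $\xi>1$,
$$\ell=\log\frac{4(p+1)}a,\qquad m=\frac n\ell,\qquad\rho=\frac{\xi+1}{\xi-1}.$$

We suppose that $m\ge1$. Nothing is lost by this, because for $m<1$ the bounds of Theorem 2 are satisfied by the zero vector.

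For $q\in[1,\infty]$ the cone invertibility factor [3] is

$$F_q(\xi)=\inf_{0\ne b\in C(\xi)}\frac{|T|^{1/q}|\tilde Hb|_\infty}{|b|_q},\qquad C(\xi)=\{b:|b_{T^c}|_1\le\xi|b_{\tilde T}|_1\}. \tag{6}$$

Here $|T|^{1/\infty}=1$, and statements with $q<\infty$ presuppose $T\ne\emptyset$. We also write

$$\kappa=\sup_{0\ne b\in C(\xi)}\frac{|b|_1}{|\tilde Hb|_\infty}=\frac{|T|}{F_1(\xi)}.$$

Since $|\tilde H_{jk}|\le1$, we have $\kappa\ge1$.

The first two assumptions are those of [2]. Each of them forces $\sigma\ge1$.

**Assumption 1.** $E\exp(sX_j)\le\exp(\sigma^2s^2/2)$ for all $s\in\mathbb R$ and $j=1,\dots,p$.

**Assumption 2.** Assumption 1 holds and $E\exp(u^\top X_T)\le\exp(\sigma^2E(u^\top X_T)^2/2)$ for all $u\in\mathbb R^{|T|}$.

Our main result needs only a condition on fourth moments.

**Assumption 3.** There is $L\ge1$ such that for all $u\in\mathbb R^{p+1}$ and $j=0,\dots,p$

$$E\big[\tilde X_j^2(u^\top\tilde X)^2\big]\le L^2\|u\|_H^2+|u|_1^2/m. \tag{7}$$

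**Proposition 1.** *Assumption 3 holds in each of the following cases:*

*(a) $|X_j|\le L$ almost surely for all $j$;*

*(b) $E(u^\top\tilde X)^4\le L^2\|u\|_H^4$ for all $u$;*

*(c) $E\exp(u^\top X)\le\exp(\sigma^2u^\top Hu/2)$ for all $u\in\mathbb R^p$, and $L=5\sigma^2$;*

*(d) Assumption 1 holds and $L$ equals*

$$L_\sigma=2\sigma\sqrt{\log(40\sigma^4m)}. \tag{8}$$

Case (b) covers, for example, multivariate $t$-distributions with more than four degrees of freedom.

## 3. Optimality Conditions of the One-Pass Lasso

The recursion depends on a starting point $b^0\in\mathbb R^{p+1}$, a penalty level $\lambda>0$ and two numbers $v,M>0$. Put

$$\alpha=\frac1{v\sqrt m},\qquad r=\frac{v\sqrt m}{M^2},\qquad\Phi(\theta)=\sum_{j=0}^p\cosh\theta_j. \tag{9}$$

The functions $\sinh$ and $\operatorname{arsinh}$ act coordinatewise, and $\Pi$ is the projection of $\mathbb R$ onto $[-1,1]$.

Start from $b^1=b^0$ and $u^1=\tau^1=0$, with $z^1_0=0$ and $z^1_j=\operatorname{sign}(b^0_j)$ for $j\ge1$, where $\operatorname{sign}(0)=0$. For $t=1,\dots,n$ compute

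$$G^t=2\tilde X^t\big(Y^t-(b^0+u^t)^\top\tilde X^t\big)-\lambda z^t,\qquad\theta^t=\tau^t+\operatorname{arsinh}(\alpha G^t),\qquad w_t=\frac r{\Phi(\theta^t)}. \tag{10}$$

If $t<n$, set $z_0^{t+1}=0$ and

$$z_j^{t+1}=\Pi\left(z_j^t+\frac{\theta_j^t+\operatorname{arsinh}(nb_j^t/w_t)}{\alpha\lambda t}\right),\qquad j=1,\dots,p, \tag{11}$$

$$\tau^{t+1}=\theta^t-\alpha\lambda t\,(z^{t+1}-z^t),\qquad u^{t+1}=w_t\sinh\tau^{t+1},\qquad b^{t+1}=b^t+\frac{u^{t+1}}n. \tag{12}$$

The output is $b^n$, the average of the points $b^0+u^t$. Step (11) plays the role of soft thresholding: $b_j^{t+1}$ is exactly zero whenever the argument of $\Pi$ lies in $[-1,1]$. The whole calculation takes $O(np)$ elementary operations and $O(p)$ memory.

**Theorem 1.** *Let $b^0$ be nonrandom and $\Delta=Q_\lambda(b^0)-\min Q_\lambda$. Suppose that*

$$M^2\Delta\le v^2 \tag{13}$$

*and that for all $j=0,\dots,p$ and $|u|_1\le r$*

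$$E\Big(2\big|\tilde X_j\big(Y-(b^0+u)^\top\tilde X\big)\big|+\lambda\Big)^2\le v^2+M^2\|u\|_H^2. \tag{14}$$

*Then $z^n\in\partial N(b^n)$, and with probability at least $1-a$*

$$|\nabla Q(b^n)+\lambda z^n|_\infty\le\frac{4v}{\sqrt m}. \tag{15}$$

Equivalently, $b^n$ is the exact minimizer of $Q_\lambda(b)-e^\top b$ for a random vector $e$ with $|e|_\infty\le4v/\sqrt m$. The quadratic part of this criterion is the true matrix $\tilde H$, so the estimator behaves as if $\tilde H$ were known. In [2], condition (3) serves to compare the empirical and population cone invertibility factors. After Theorem 1 no such comparison is needed.

## 4. On the Estimation Error

For an estimator $\hat b$ consider the event

$$\Omega=\Big\{\hat b-b_*\in C(\xi),\quad|\tilde H(\hat b-b_*)|_\infty\le\frac{\xi\lambda}{\xi+1}\Big\}.$$

By (6), on $\Omega$ we have

$$|\hat b-b_*|_q\le\frac{\xi|T|^{1/q}\lambda}{(\xi+1)F_q(\xi)}\qquad\text{for all }q\in[1,\infty]. \tag{16}$$

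The *one-pass Lasso* with parameters $(\lambda,L)$ is the output of (10)–(12) for $b^0=0$ and $v=M=5L$. In the degenerate case $\lambda>2$ we define it to be zero. We now state the main result of the paper.

**Theorem 2.** *Let $a\in(0,1)$ and $\xi>1$. Suppose that Assumption 3 holds and*

$$\lambda\ge20\,\frac{\xi+1}{\xi-1}\,L\sqrt{\frac{\log(4(p+1)/a)}n}. \tag{17}$$

*Then the one-pass Lasso satisfies $P(\Omega)\ge1-a$. In particular, (16) holds with probability at least $1-a$, whatever the size of $T$.*

For subgaussian vectors, Proposition 1(c) turns (17) into a condition of the form (4). Thus we obtain (5) with (3) deleted. For bounded or heavy-tailed predictors as in Proposition 1(a,b), the order of $\lambda$ is again $\sqrt{\log(p/a)/n}$. The method needs an upper bound on $L$, just as (4) needs one on $\sigma$.

Under Assumption 1 alone, with $\sigma$ and $1/F_\infty(\xi)$ bounded, Theorem 2 gives the $l_\infty$-error $O(\sqrt{\log(2m)/m})$. Hence the estimator is consistent in this norm whenever $\log p=o(n)$. For $p=\exp(n^{a_1})$ and $|T|=n^{a_2}$, the condition $a_1+2a_2<1$ of [2] becomes $a_1<1$.

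The set $T$ may even be larger than the sample. For instance, the design in the experiments of [2] has $H=(I+J)/2$, where $J$ is the matrix of ones. Then $H^{-1}=2(I-J/(p+1))$ has absolute row sums at most 4, so $F_\infty(\xi)\ge1/4$ for every $T$.

Under Assumption 2, the choice $L=L_\sigma$ puts into (17) a logarithmic factor that is absent from (4). A second stage removes it. For simplicity suppose that $2n$ observations are available, and let $\lambda_1=20\rho L_\sigma/\sqrt m$. The *two-stage estimator* is defined as follows.

- If $\lambda\ge\lambda_1$, it is the one-pass Lasso with parameters $(\lambda,L_\sigma)$, based on the first $n$ observations.
- If $\lambda<\lambda_1$, let $b^0$ be the one-pass Lasso with parameters $(\lambda_1,L_\sigma)$, based on the first $n$ observations. Then run (10)–(12) on the other $n$ observations, starting from $b^0$, with penalty level $\lambda$, $v=25\sigma^2$ and $M=5L_\sigma$.

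**Theorem 3.** *Suppose that Assumption 2 holds, $\lambda\ge100\rho\sigma^2/\sqrt m$ and*

$$m\ge6400\,\rho^2\,\frac{|T|}{F_1(\xi)}\,\log^2(40\sigma^4m). \tag{18}$$

*Then the two-stage estimator satisfies $P(\Omega)\ge1-2a$. Moreover, (3) for any $q$ implies (18), provided that $K_1$ exceeds a constant depending only on $\xi$.*

So, with the distributional assumptions and the order of $\lambda$ used in [2], the quadratic dependence on $|T|$ is replaced by a nearly linear one. We do not know whether, under Assumption 2, both (18) and the logarithm in (8) can be removed at once.

The last result of this section shows that the $l_\infty$-bound of Theorem 2 is optimal in two respects.

**Theorem 4.** *Let $\mu=n/\log p$ and $\xi>1$, and let $\check b$ be any estimator based on $n$ observations.*

*(a) If $0<F\le1/4$ and $F^{-2}\le\mu\le p^{1/3}$, there is a probit model with Gaussian predictors and $F_\infty(\xi)\ge F$ in which*

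$$P\Big(|\check b-b_*|_\infty\ge\frac1{82F\sqrt\mu}\Big)\ge\frac14.$$

*(b) If $16\le\mu\le p$, there is a distribution satisfying Assumption 1 with $\sigma=2$ and $F_\infty(\xi)\ge1/8$ for which*

$$P\Big(|\check b-b_*|_\infty\ge\frac1{128}\sqrt{\frac{\log\mu}\mu}\Big)\ge\frac12.$$

For fixed $\xi$, Theorem 2 with $a=1/p$ matches both bounds up to constants. Part (a) shows that the dependence on $F_\infty(\xi)$ is correct. It adapts to classification a construction known in linear regression [5,19]. Part (b) shows that the logarithm in (8) is necessary when only individual predictors are subgaussian.

## 5. Variable Selection and Predictive Properties of Estimators

In this section $\hat b$ is the estimator from Theorem 2, and the assumptions of that theorem are in force. The same statements hold in the setting of Theorem 3, with $2a$ in place of $a$. For a threshold $\delta>0$ let $\hat T=\{1\le j\le p:|\hat b_j|\ge\delta\}$, and let $b_{\min}=\min_{j\in T}|(b_*)_j|$.

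**Corollary 1.** *If $\delta>\frac{\xi\lambda}{(\xi+1)F_\infty(\xi)}$, then with probability at least $1-a$*

$$\{1\le j\le p:|(b_*)_j|\ge2\delta\}\subset\hat T\subset T.$$

*If in addition $\delta\le b_{\min}/2$, then $P(\hat T=T)\ge1-a$.*

Take $\xi=3$ and equality in (17). A threshold giving exact recovery exists as soon as

$$n>\frac{3600\,L^2\log(4(p+1)/a)}{F_\infty^2(3)\,b_{\min}^2}.$$

For $b_{\min}$ of order $|T|^{-1/2}$ and bounded $L/F_\infty(3)$ this is of order $|T|\log(p/a)$, whereas ([2], Corollary 3) needs order $|T|^2\log(p/a)$. The first assertion also applies when exact recovery is out of reach. Strong predictors are found without false positives, however many weak ones there are. As in [2], the admissible thresholds depend on unknown quantities.

Let $\eta(x)=P(Y=1|X=x)$. Suppose that $\eta(x)=g(\beta_0+\beta^\top x)$ and that $E[X|\beta^\top X]$ is linear in $\beta^\top X$. Then $(b_*)_j=\gamma\beta_j$ for all $j\ge1$ and some $\gamma\in\mathbb R$, see [20] and ([2], Section 5). If $\gamma\neq0$, Corollary 1 therefore concerns the support of $\beta$.

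Finally, let $R(b)$ be the misclassification probability of the rule that predicts $1$ when $b^\top\tilde X\ge0$, and let $R_B$ be the Bayes risk. The comparison argument of Zhang [21] gives the following bound, again without (3).

**Corollary 2.** *With probability at least $1-a$,*

$$R(\hat b)-R_B\le\Big(E\big[2\eta(X)-1-b_*^\top\tilde X\big]^2+\kappa\lambda^2\Big)^{1/2}.$$

## Appendix A. Proofs and Auxiliary Results

### Appendix A.1. Results from Section 2

A subgaussian variable $Z$ with coefficient $\sigma$ satisfies $P(|Z|>s)\le2e^{-s^2/(2\sigma^2)}$. Integrating this bound gives

$$EZ^4\le16\sigma^4,\qquad EZ^8\le768\sigma^8. \tag{A1}$$

Since $\sigma\ge1$, the constant $\tilde X_0=1$ also satisfies (A1).

**Proof of Proposition 1.** Case (a) is immediate, and (b) follows from the Schwarz inequality. In case (c) write $u=(u_0,u')$. The Schwarz inequality and (A1) give

$$\|\tilde X_j\,u^\top\tilde X\|_2\le|u_0|+4\sigma^2(u'^\top Hu')^{1/2}\le\sqrt{1+16\sigma^4}\,\|u\|_H\le5\sigma^2\|u\|_H.$$

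In case (d), inequality (7) is trivial for $j=0$. For $j\ge1$ the event $\{|X_j|\le L\}$ contributes at most $L^2\|u\|_H^2$. On its complement we use $(u^\top\tilde X)^2\le|u|_1\sum_k|u_k|\tilde X_k^2$. By the Hölder inequality and (A1),

$$E\big[X_j^2\tilde X_k^2\,\mathbb I(|X_j|>L)\big]\le\sqrt{768}\,\sigma^4\cdot\sqrt2\,e^{-L^2/(4\sigma^2)}\le40\sigma^4e^{-L^2/(4\sigma^2)}=\frac1m.$$

So the complement contributes at most $|u|_1^2/m$. $\square$

### Appendix A.2. Results from Section 3

Put $\theta^0=0$, $w_0=r/\Phi(0)$ and $z^0=z^1$. Then (12) holds for $t=0$ as well. The first two lemmas are deterministic.

**Lemma A1.** *For $t=1,\dots,n$ we have $z^t\in\partial N(b^t)$, $\Phi(\tau^t)\le\Phi(\theta^{t-1})$ and $|u^t|_1\le r$.*

**Proof.** The first claim holds for $t=1$ by definition. For $1\le t<n$ and $j\ge1$ consider

$$f(s)=nb_j^t+w_t\sinh\big(\theta_j^t-\alpha\lambda t(s-z_j^t)\big).$$

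This function is strictly decreasing, its zero $s_*$ is the argument of $\Pi$ in (11), and $nb_j^{t+1}=f(z_j^{t+1})$. There are three cases:

- if $|s_*|\le1$, then $b_j^{t+1}=0$;
- if $s_*>1$, then $z_j^{t+1}=1$ and $b_j^{t+1}>0$;
- if $s_*<-1$, then $z_j^{t+1}=-1$ and $b_j^{t+1}<0$.

Thus $z^{t+1}\in\partial N(b^{t+1})$.

The subdifferential of the absolute value is monotone, so $(z_j^t-z_j^{t-1})(b_j^t-b_j^{t-1})\ge0$ for every $j$. By (12), $b_j^t-b_j^{t-1}$ has the sign of $\tau_j^t$. Therefore, the two summands in

$$\theta_j^{t-1}=\tau_j^t+\alpha\lambda(t-1)(z_j^t-z_j^{t-1})$$

have a nonnegative product. Hence $|\tau_j^t|\le|\theta_j^{t-1}|$, which proves the second claim. Finally, $|u^t|_1\le w_{t-1}\Phi(\tau^t)\le r$. $\square$

Define

$$\bar G^t=-\nabla Q(b^0+u^t)-\lambda z^t,\qquad S=\sum_{t=1}^n\|u^t\|_H^2,\qquad W=\sum_{t=1}^n\big[\operatorname{arsinh}(\alpha G^t)-\alpha\bar G^t\big].$$

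**Lemma A2.** *We have*

$$\sum_{t=1}^n(u^t)^\top\bar G^t\le n\Delta-S, \tag{A2}$$

$$\alpha n\big(\nabla Q(b^n)+\lambda z^n\big)=W-\theta^n. \tag{A3}$$

**Proof.** Since $Q$ is quadratic,

$$(u^t)^\top\nabla Q(b^0+u^t)=Q(b^0+u^t)-Q(b^0)+\|u^t\|_H^2.$$

The vector $b^n$ is the average of the points $b^0+u^t$, so $\sum_tQ(b^0+u^t)\ge nQ(b^n)$ by convexity. Next, Lemma A1 gives

$$(u^t)^\top z^t=n(b^t-b^{t-1})^\top z^t\ge n\big(N(b^t)-N(b^{t-1})\big).$$

Summing over $t$, we bound the left-hand side of (A2) by $n(Q_\lambda(b^0)-Q_\lambda(b^n))-S\le n\Delta-S$.

From (10) and (12),

$$\theta^n=\sum_{t=1}^n\operatorname{arsinh}(\alpha G^t)-\alpha\lambda\sum_{t=1}^n(t-1)(z^t-z^{t-1}).$$

Consequently,

$$W-\theta^n=\alpha\sum_{t=1}^n\nabla Q(b^0+u^t)+\alpha\lambda\sum_{t=1}^n\big[tz^t-(t-1)z^{t-1}\big].$$

The first sum equals $n\nabla Q(b^n)$, because $\nabla Q$ is affine. The second telescopes to $nz^n$. $\square$

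**Proof of Theorem 1.** The inclusion $z^n\in\partial N(b^n)$ is part of Lemma A1. Let $E_{t-1}$ denote conditional expectation given the first $t-1$ observations. These observations determine $u^t$, $z^t$ and $\tau^t$. Hence Lemma A1 and (14) imply

$$E_{t-1}G^t=\bar G^t,\qquad E_{t-1}(G_j^t)^2\le V_t:=v^2+M^2\|u^t\|_H^2.$$

We bound the two terms on the right-hand side of (A3) separately.

We begin with $W$. For real $x$,

$$\exp(\pm\operatorname{arsinh}x)=\sqrt{1+x^2}\pm x\le1\pm x+x^2/2.$$

It follows that

$$E_{t-1}\exp\big(\pm\operatorname{arsinh}(\alpha G_j^t)\big)\le\exp\big(\pm\alpha\bar G_j^t+\alpha^2V_t/2\big).$$

Iterating, we get $E\exp(\pm W_j-\frac{\alpha^2}2\sum_tV_t)\le1$. Apply the Markov inequality and a union bound over the $2(p+1)$ choices of $j$ and the sign. With probability at least $1-a/2$,

$$|W|_\infty\le\ell+\frac{\alpha^2}2(nv^2+M^2S). \tag{A4}$$

We turn to $\theta^n$. For real $x$ and $y$,

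$$\cosh(y+\operatorname{arsinh}x)=\sqrt{1+x^2}\cosh y+x\sinh y\le(1+x^2/2)\cosh y+x\sinh y.$$

Recall that $\Phi(\tau^t)\le\Phi(\theta^{t-1})$, $\sinh\tau^t=\Phi(\theta^{t-1})u^t/r$ and $\alpha/r=\alpha^2M^2$. Therefore,

$$E_{t-1}\Phi(\theta^t)\le\Big(1+\frac{\alpha^2V_t}2\Big)\Phi(\tau^t)+\alpha(\sinh\tau^t)^\top\bar G^t\le(1+D_t)\Phi(\theta^{t-1})\le e^{D_t}\Phi(\theta^{t-1}),$$

where

$$D_t=\frac{\alpha^2V_t}2+\alpha^2M^2(u^t)^\top\bar G^t.$$

The variable $D_t$ is determined by the first $t-1$ observations. Thus $E[\Phi(\theta^n)\exp(-\sum_tD_t)]\le\Phi(0)=p+1$. We now use the Markov inequality, the bound $\exp(|\theta^n|_\infty)\le2\Phi(\theta^n)$ and (A2). With probability at least $1-a/2$,

$$|\theta^n|_\infty\le\ell+\frac{\alpha^2}2(nv^2+M^2S)+\alpha^2M^2(n\Delta-S). \tag{A5}$$

When (A4) and (A5) are added, the terms containing $S$ cancel. By (A3), (13) and $\alpha^2nv^2=\ell$, with probability at least $1-a$,

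$$\alpha n\,|\nabla Q(b^n)+\lambda z^n|_\infty\le2\ell+\alpha^2n(v^2+M^2\Delta)\le4\ell.$$

This is (15), because $\ell/(\alpha n)=v/\sqrt m$. $\square$

### Appendix A.3. Results from Section 4

The next lemma is the cone argument of [2,3], applied to the population risk.

**Lemma A3.** *If $z\in\partial N(b)$ and $|\nabla Q(b)+\lambda z|_\infty\le\lambda/\rho$, then $h=b-b_*$ belongs to $C(\xi)$ and $|\tilde Hh|_\infty\le\xi\lambda/(\xi+1)$.*

**Proof.** Let $e=2\tilde Hh+\lambda z$, so that $|e|_\infty\le\lambda/\rho$. Then

$$2|\tilde Hh|_\infty\le\lambda(1+1/\rho)=\frac{2\xi\lambda}{\xi+1}.$$

For $j\in T^c$ we have $h_jz_j=|h_j|$. Hence

$$0\le2\|h\|_H^2=h^\top e-\lambda h^\top z\le\lambda(1+1/\rho)|h_{\tilde T}|_1-\lambda(1-1/\rho)|h_{T^c}|_1.$$

It remains to note that $(\rho+1)/(\rho-1)=\xi$. $\square$

We will also use the following consequence of the definition of $\kappa$. If $h\in C(\xi)$ and $|\tilde Hh|_\infty\le\lambda$, then

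$$|h|_1\le\kappa\lambda,\qquad\|h\|_H^2\le|h|_1|\tilde Hh|_\infty\le\kappa\lambda^2. \tag{A6}$$

**Proof of Theorem 2.** If $\lambda>2$, then $\hat b-b_*=-b_*\in C(\xi)$ and $|\tilde Hb_*|_\infty=|E[Y\tilde X]|_\infty\le1<\xi\lambda/(\xi+1)$. So $\Omega$ always holds.

Let $\lambda\le2$. We check the conditions of Theorem 1 for $b^0=0$ and $v=M=5L$. Since $\Delta\le Q(0)=1$, condition (13) holds. For $|u|_1\le r=\sqrt m/(5L)$ put $d=\|\tilde X_j\,u^\top\tilde X\|_2$. By (7), $d^2\le L^2\|u\|_H^2+1/25$. As $\|\tilde X_jY\|_2=1$, the left-hand side of (14) is at most

$$(4+2d)^2\le20(1+d^2)\le25L^2+25L^2\|u\|_H^2.$$

Thus (14) holds too. By (17), the bound in (15) is $20L/\sqrt m\le\lambda/\rho$, and Lemma A3 completes the proof. $\square$

**Proof of Theorem 3.** Write $L=L_\sigma$. For $\lambda\ge\lambda_1$ the first assertion follows from Theorem 2 and Proposition 1(d), so let $\lambda<\lambda_1$. Condition (18) is equivalent to

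$$L^2\kappa\lambda_1^2\le\sigma^4. \tag{A7}$$

It also implies $\kappa\le m$ and $\lambda<\lambda_1\le\sigma^2$.

Let $h^0=b^0-b_*$. By Theorem 2 and (A6), with probability at least $1-a$,

$$|h^0|_1\le\kappa\lambda_1,\qquad\|h^0\|_H^2\le\kappa\lambda_1^2.$$

We condition on a first half of the sample for which this holds, and verify (13) and (14) for the second half.

Let $b_\lambda$ minimize $Q_\lambda$. It satisfies $\nabla Q(b_\lambda)+\lambda z=0$ for some $z\in\partial N(b_\lambda)$, so Lemma A3 and (A6) give $|b_\lambda-b_*|_1\le\kappa\lambda$. Since $Q(b_\lambda)\ge Q(b_*)$,

$$\Delta\le\|h^0\|_H^2+\lambda|h^0|_1+\lambda|b_\lambda-b_*|_1\le3\kappa\lambda_1^2.$$

By (A7), $M^2\Delta\le75\sigma^4\le v^2$. This proves (13).

We have $b_*^\top\tilde X=EY+Z$, where $Z=(b_*)_T^\top X_T$ and $EZ^2\le\|b_*\|_H^2\le EY^2=1$. By Assumption 2, $Z$ is subgaussian with coefficient $\sigma$. Hence (A1) yields

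$$\|\tilde X_j(Y-b_*^\top\tilde X)\|_2\le2+4\sigma^2\le6\sigma^2.$$

From (7), (A7) and $\kappa\le m$ we get

$$\|\tilde X_j\,(h^0)^\top\tilde X\|_2\le L\sqrt\kappa\,\lambda_1+\kappa\lambda_1/\sqrt m\le2\sigma^2.$$

For $|u|_1\le r=\sigma^2\sqrt m/L^2$, inequality (7) gives $\|\tilde X_j\,u^\top\tilde X\|_2\le L\|u\|_H+\sigma^2$. Together with $\lambda\le\sigma^2$, these three estimates bound the left-hand side of (14) by

$$(19\sigma^2+2L\|u\|_H)^2=(0.76v+0.4M\|u\|_H)^2\le v^2+M^2\|u\|_H^2.$$

Theorem 1 now applies, and $4v/\sqrt m=100\sigma^2/\sqrt m\le\lambda/\rho$. Lemma A3 gives $P(\Omega)\ge1-2a$.

We turn to the second assertion. For $b\in C(\xi)$,

$$|b|_1\le(1+\xi)|b_{\tilde T}|_1\le2(1+\xi)|T|^{1-1/q}|b|_q,$$

so $\kappa\le2(1+\xi)|T|/F_q(\xi)$. Also $\ell\le4\log(p/a)$. Thus (3) implies $m\ge K_1\sigma^4\kappa^2/16$. For $K_1\ge16$ it follows that $\sigma^4\le m$ and $\kappa\le4\sqrt{m/K_1}$. The function $\log^2(40m^2)/\sqrt m$ is bounded on $[1,\infty)$. So the right-hand side of (18) is at most $K\rho^2m/\sqrt{K_1}$ for a universal $K$, and it suffices to take $K_1\ge\max(16,K^2\rho^4)$. $\square$

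**Proof of Theorem 4.** We use the standard reduction of estimation to testing [22].

(a) Put $\delta=1/(4\sqrt\mu)$ and $k=\lfloor\sqrt\mu/F\rfloor$. The assumptions give $p\ge2^{12}$, $k\le\mu\le p^{1/3}$ and

$$k\delta\le\frac1{4F},\qquad\frac\delta F\le\frac14,\qquad\frac1{32F\sqrt\mu}\le k\delta^2\le\frac1{16}.$$

Let $(X,Z)$ be a centred Gaussian vector in $\mathbb R^{p+1}$ and $Y=\operatorname{sign}Z$. Under $P_0$ its covariance matrix is $I$, so $b_*=0$ and $F_\infty(\xi)=1$.

For $B\subset\{2,\dots,p\}$ with $|B|=k$, the law $P_B$ differs from $P_0$ only in that $\operatorname{Cov}(X_j,X_1)=\operatorname{Cov}(X_j,Z)=\delta$ for $j\in B$. Its covariance matrix is $I+A_B$, where

$$A_B=e\,d_B^\top+d_B\,e^\top,\qquad e=(e_1+e_{p+1})/\sqrt2,\qquad d_B=\sqrt2\,\delta\,\mathbf 1_B,$$

and $e_i$ are the coordinate vectors. The operator norm of $A_B$ is $\sqrt{2k\delta^2}<1$, so $P_B$ is a nondegenerate probit model.

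Under $P_B$ the solution of $\tilde Hb=y$ is

$$b_1=\frac{y_1-\delta\sum_{j\in B}y_j}{1-k\delta^2},\qquad b_j=y_j-\delta b_1\,\mathbb I(j\in B)\quad(j\ne1).$$

If $|y|_\infty\le1$, then $|b_1|\le\frac{16}{15}(1+\frac1{4F})\le1/F$, and $|b_j|\le5/4\le1/F$ for $j\neq1$. Thus $F_\infty(\xi)\ge F$. Taking $y=E[Y\tilde X]=\sqrt{2/\pi}\,\delta\mathbf 1_B$, we obtain

$$|(b_*)_1|\ge\sqrt{2/\pi}\,k\delta^2\ge\frac1{41F\sqrt\mu}.$$

Let $f_0$ and $f_B$ be the densities of $(X,Z)$. Gaussian integration gives

$$\int\frac{f_Bf_{B'}}{f_0}=\det(I-A_BA_{B'})^{-1/2}=\big(1-2\delta^2|B\cap B'|\big)^{-1}\le\exp\big(4\delta^2|B\cap B'|\big).$$

Let $B,B'$ be independent and uniformly distributed, and let $\bar P$ be the corresponding mixture of the laws $P_B^n$. For a fixed set $D$ we have $P(D\subset B')\le(k/(p-1))^{|D|}$. Expanding $x^{|B\cap B'|}=\sum_{D\subset B\cap B'}(x-1)^{|D|}$ with $x=\exp(4n\delta^2)=p^{1/4}$, we get

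$$1+\chi^2(\bar P,P_0^n)\le Ex^{|B\cap B'|}\le\Big(1+\frac{kp^{1/4}}{p-1}\Big)^k\le\exp\Big(\frac{p^{11/12}}{p-1}\Big)\le2.$$

So the total variation distance is at most $1/2$, even if $Z$ is observed. With $\varepsilon=1/(82F\sqrt\mu)$ it follows that

$$P_0^n(|\check b_1|\ge\varepsilon)+\bar P(|\check b_1|<\varepsilon)\ge1/2.$$

One of these terms is at least $1/4$. Hence the error is at least $\varepsilon$ with probability at least $1/4$, under $P_0$ or under some $P_B$.

(b) Put

$$k=\lfloor\sqrt\mu\rfloor,\quad A=\sqrt{\log k},\quad A_0=\sqrt{\frac{k-\log k}{k-1}},\quad\delta=\frac18\sqrt{\frac k\mu},\quad\gamma=A\delta.$$

Then $\max(4,\mu^{1/4})\le k\le p/2$, $A_0\le1$ and $\gamma\le1/8$.

Let $Y$, $U$ and $V$ be independent, where $Y$ and $U$ are uniform signs and $P(V=1)=1-P(V=0)=1/k$. For $l\in\{k+1,\dots,p\}$ define $P_l$ by making the predictors conditionally independent given $(Y,U,V)$, with the following laws.

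- If $V=0$, then $X_j\in\{-1,1\}$ has mean $Y/\sqrt k$ for $j\le k$, and $X_j$ is uniform on $\{-A_0,A_0\}$ for $j>k$.
- If $V=1$, then $X_j=U$ for $j\le k$. For $j>k$ the variable $X_j\in\{-A,A\}$ has mean $\gamma U\,\mathbb I(j=l)$.

Let $P_0$ be the same law, except that all predictors with $j>k$ have conditional mean zero.

Each $X_j$ is symmetric, has variance one and satisfies $E\exp(X_j^2)\le e+1<4$. Hence $EX_j^{2i}\le4^i\,i!$. Since $(2i)!\ge2^i(i!)^2$, expanding the exponential gives $E\exp(sX_j)\le\exp(2s^2)$. So Assumption 1 holds with $\sigma=2$.

Let $c=2-1/k$. Under $P_l$ the nonzero off-diagonal entries of $H$ are $H_{ij}=c/k$ for distinct $i,j\le k$, and $H_{jl}=H_{lj}=\gamma/k$ for $j\le k$. The leading $k\times k$ block has the inverse

$$\frac1{1-c/k}\Big(I-\frac{c/k}{1-c/k+c}\,J\Big),$$

whose absolute row sums are at most 4. The entries $\gamma/k$ form a matrix with absolute row sums at most $\gamma$. Therefore, $|\tilde Hb|_\infty\ge(1/4-\gamma)|b|_\infty\ge|b|_\infty/8$ for all $b$. In particular, $H$ is positive definite and $F_\infty(\xi)\ge1/8$.

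We have $E[YX_j]=(1-1/k)/\sqrt k$ for $j\le k$, and the other coordinates of $E[Y\tilde X]$ vanish. Substitution into $\tilde Hb_*=E[Y\tilde X]$ shows that the only nonzero coordinates of $b_*$ are $(b_*)_j=x$ for $1\le j\le k$ and $(b_*)_l=-\gamma x$, where

$$x=\frac{(1-1/k)/\sqrt k}{1+c(k-1)/k-\gamma^2/k}\ge\frac1{4\sqrt k}.$$

Thus the targets for different $l$ are at $l_\infty$-distance

$$\gamma x\ge\frac1{32}\sqrt{\frac{\log k}\mu}\ge\frac1{64}\sqrt{\frac{\log\mu}\mu}.$$

Even if $U$ and $V$ are observed, $P_l$ and $P_0$ differ only in the law of one sign on the event $\{V=1\}$. Bounding the Kullback–Leibler divergence of this sign by its $\chi^2$-divergence $\delta^2$, we get

$$KL(P_l^n,P_0^n)\le\frac{n\delta^2}k=\frac{\log p}{64}.$$

By the Fano inequality, every rule for identifying $l$ has average error probability at least

$$1-\frac{(\log p)/64+\log2}{\log(p/2)}\ge\frac12,$$

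where we used $p\ge16$. An estimate with error smaller than $\gamma x/2$ identifies $l$, which proves the claim. $\square$

### Appendix A.4. Results from Section 5

**Proof of Corollary 1.** On $\Omega$, inequality (16) gives $|\hat b-b_*|_\infty<\delta$. So $|\hat b_j|<\delta$ for $j\in T^c$, and $|\hat b_j|>\delta$ whenever $|(b_*)_j|\ge2\delta$. $\square$

**Proof of Corollary 2.** For fixed $b$, the difference $R(b)-R_B$ is the integral of $|2\eta(X)-1|$ over the event where the rule given by $b$ disagrees with the Bayes rule. On this event $|2\eta(X)-1|\le|2\eta(X)-1-b^\top\tilde X|$. Moreover, $2\eta(X)-1-b_*^\top\tilde X$ is orthogonal to every coordinate of $\tilde X$. Hence

$$(R(b)-R_B)^2\le E\big[2\eta(X)-1-b^\top\tilde X\big]^2=E\big[2\eta(X)-1-b_*^\top\tilde X\big]^2+\|b-b_*\|_H^2.$$

On $\Omega$ we take $b=\hat b$ and apply (A6). $\square$

## References

1. Tibshirani, R. Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. Ser. B* **1996**, *58*, 267–288.
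2. Furmańczyk, K.; Rejchel, W. Prediction and variable selection in high-dimensional misspecified binary classification. *Entropy* **2020**, *22*, 543.
3. Ye, F.; Zhang, C.H. Rate minimaxity of the Lasso and Dantzig selector for the $l_q$ loss in $l_r$ balls. *J. Mach. Learn. Res.* **2010**, *11*, 3519–3540.
4. van de Geer, S. *Estimation and Testing under Sparsity*; Springer, 2016.
5. Javanmard, A.; Montanari, A. Debiasing the Lasso: Optimal sample size for Gaussian designs. *Ann. Stat.* **2018**, *46*, 2593–2622.
6. Bellec, P.C.; Zhang, C.H. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* **2022**, *28*, 713–743.
7. Neykov, M.; Liu, J.S.; Cai, T. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* **2016**, *17*, 1–37.
8. Chen, Z.; Li, J.; Tian, K.; Zhu, Y. Separating oblivious and adaptive models of variable selection. *arXiv* **2026**, arXiv:2602.16568.
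9. Bradic, J.; Fan, J.; Zhu, Y. Testability of high-dimensional linear models with nonsparse structures. *Ann. Stat.* **2022**, *50*, 615–639.
10. Agarwal, A.; Negahban, S.; Wainwright, M.J. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. *arXiv* **2012**, arXiv:1207.4421.
11. Steinhardt, J.; Wager, S.; Liang, P. The statistics of streaming sparse regression. *arXiv* **2014**, arXiv:1412.4182.
12. Juditsky, A.; Kulunchakov, A.; Tsyntseus, H. Sparse recovery by reduced variance stochastic approximation. *arXiv* **2020**, arXiv:2006.06365.
13. Kivinen, J.; Warmuth, M.K. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.* **1997**, *132*, 1–63.
14. Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.* **2010**, *11*, 2543–2596.
15. Polyak, B.T.; Juditsky, A.B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **1992**, *30*, 838–855.
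16. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
17. Angelopoulos, A.N.; Jordan, M.I.; Tibshirani, R.J. Gradient equilibrium in online learning: Theory and applications. *arXiv* **2025**, arXiv:2501.08330.
18. Okoroafor, P.; Kleinberg, R.; Kim, M.P. Near-optimal algorithms for omniprediction. *arXiv* **2025**, arXiv:2501.17205.
19. Cai, T.T.; Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Stat.* **2017**, *45*, 615–646.
20. Li, K.C.; Duan, N. Regression analysis under link violation. *Ann. Stat.* **1989**, *17*, 1009–1052.
21. Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Stat.* **2004**, *32*, 56–85.
22. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer, 2009.
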